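\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}

\begin{document}

\title{Inner Iterations of the Group Primal Dual Active Set Algorithm: Sharp Bounds along the Continuation Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Jiao, Jin and Lu for least squares with an $\ell^0(\ell^2)$ penalty runs an active set loop at each point of a geometric grid of regularization parameters. This loop can cycle, and is therefore cut off after $K$ iterations. We determine how large $K$ has to be. The dictionary and the data are fixed, and only the starting point of the grid is random. If the blockwise mutual coherence is at most $\mu$, then, except with probability $O(\mu T^{1+1/K})$, every inner loop stops by itself and returns the global minimizer, on the whole part of the path where minimizers have at most $T$ groups. If in addition the restricted isometry constant of order $m$ is at most $\mu\sqrt m$, as for Gaussian dictionaries, the exponent $1/K$ improves to $1/(2^{K+1}-2)$. Both exponents are optimal for every $K$. The results hold for arbitrary data, with no condition on the noise, on the smallest coefficient, or on gaps between coefficients.
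\end{abstract}

\begin{IEEEkeywords}
group sparsity, $\ell^0(\ell^2)$ penalty, primal dual active set algorithm, continuation, iteration complexity, blockwise mutual coherence, maximal inequality
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{G}{roup} sparse models describe a data vector $y\in\mathbb{R}^n$ by a few groups of columns of a dictionary $\Psi\in\mathbb{R}^{n\times p}$. Given a partition $\{G_i\}_{i=1}^N$ of the columns, the groups can be selected by solving
\begin{equation}\label{eqn:model}
\min_{x\in\mathbb{R}^p}\Big\{J_\lambda(x)=\tfrac12\|\Psi x-y\|^2+\lambda\|x\|_{\ell^0(\ell^2)}\Big\},
\end{equation}
where $\|x\|_{\ell^0(\ell^2)}$ counts the indices $i$ with $x_{G_i}\neq0$. For this problem Jiao, Jin and Lu \cite{JJL17} proposed the group primal dual active set algorithm with continuation (GPDASC). It lowers $\lambda$ repeatedly by a factor $\rho\in(0,1)$. At each value, an inner loop alternates between thresholding and a least-squares fit, until the active set no longer changes or an iteration limit $K$ is reached.

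\subsection{The inner loop}

The convergence theorem of \cite{JJL17} concerns the end of the path. If the dictionary is incoherent and the noise is small compared with the weakest group of the signal, the algorithm arrives at the oracle solution, whatever the value of $K$. The theorem leaves open whether the inner loops along the way converge, and whether their outputs solve \eqref{eqn:model}. These outputs matter when $\lambda$ is chosen afterwards by an information criterion, or when the signal has groups of all sizes.

What is known about the inner loop points in two directions. It can alternate forever between two active sets, already for two columns \cite[Example 3.1]{JJL15}. On the other hand, in the experiments of \cite[Section V-C]{JJL17} it usually stops after one or two iterations, and the active sets are nested along the path. This is attributed there to the Newton character of the iteration, and $K\le5$ is recommended. We ask: \emph{how many inner iterations are needed for the loop to stop by itself, at the right answer, along the whole path?}

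\subsection{Random shift of the grid and our contributions}

Because of the cycling example, no finite number works for every grid. We therefore multiply the initial value of $\lambda$ by one random factor between $1$ and $1/\rho$. Nothing else in the algorithm changes, and neither $\Psi$ nor $y$ is perturbed. Let $\calP_K$ be the probability that some inner loop fails to stop within $K$ iterations at the global minimizer, on the part of the path where minimizers have at most $T$ groups. For fixed $\rho$ our results are as follows.

First, if the blockwise mutual coherence (BMC) is at most $\mu$, then for every $y$
\begin{equation}\label{eqn:intro1}
\calP_K\lesssim \mu T^{1+1/K}
\end{equation}
(Theorem \ref{thm:bmc}). The proof also accounts for the nestedness observed in \cite{JJL17}.

Second, if moreover the restricted isometry constant of order $m$ is at most $\mu\sqrt m$ for $m\le T$, then for every $y$
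\begin{equation}\label{eqn:intro2}
\calP_K\lesssim \mu T\big(T^{1/(2^{K+1}-2)}+K\big)
\end{equation}
(Theorem \ref{thm:rip}). This covers Gaussian dictionaries with arbitrary invertible mixing inside the groups. The extra power of $T$ is now bounded once $K$ is of order $\log\log T$, the count one expects of a Newton method. For $K=5$ it is $T^{1/62}$.

Third, both exponents are attained for every $K$, by noiseless examples with groups of size one (Theorem \ref{thm:lower}). In particular, incoherence alone does not yield a Newton-like count, and no number of iterations brings the worst-case failure probability below the order $\min\{1,\mu T\}$.

\subsection{Connections with existing works and organization}

For convex problems, primal dual active set methods are semismooth Newton methods and converge locally superlinearly \cite{HIK02,FJL14}. The thresholding map for \eqref{eqn:model} is discontinuous, and the analyses in \cite{JJL15,JJL17} instead compare the iterates with level sets of the true signal. We borrow such level sets as a coarse a priori bound. Iteration counts are known for hard thresholding pursuit \cite{Foucart11,BFH16} and for support detection and root finding \cite{HJLL17}, which perform the same steps with a prescribed support size. They count the steps needed to recover a sparse signal or to reach the noise level, and exact identification from noisy data requires a lower bound on the smallest coefficient. At an intermediate $\lambda$ there is no such separation, since the discarded groups can be almost as large as the retained ones.

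Global minimizers of the $\ell^0$ problem are unique for generic data \cite{Nikolova13}, and algorithms that approximate their path are given in \cite{SIDB15,ECS26}. The result closest in spirit to ours is due to Olsson et al.\ \cite[Theorem 3.5]{OCAL17}. For a continuous relaxation of the $\ell^0$ problem, they show that a sparse stationary point is the only sparse one, if every quantity to be thresholded avoids a window around the threshold whose relative width is of the order of the restricted isometry constant. Under our two assumptions, $T$ such windows have total width of order $\mu T^2$ and $\mu T^{3/2}$. These are the values of \eqref{eqn:intro1} and \eqref{eqn:intro2} at $K=1$. For $K\ge2$ we have to work inside the windows. We know of no earlier bound on the number of inner iterations along the path, even for groups of size one.

Shifting a grid is a standard device in approximation algorithms \cite{HM85}, and our viewpoint resembles smoothed analysis \cite{ST04}, with one random scalar. Two tools are adapted from classical analysis: the covering proof of the Hardy--Littlewood inequality \cite{SS05}, and the dyadic decomposition of Rademacher and Menshov \cite{KS89}.

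Section \ref{sec:prelim} contains the assumptions and basic estimates. Section \ref{sec:path} studies the path of global minimizers. The upper bounds are stated in Section \ref{sec:alg}, and the matching examples in Section \ref{sec:examples}. Proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting and notations}

As in \cite{JJL17}, each submatrix $\Psi_{G_i}$ has full column rank and we work in orthonormalized coordinates. Let $y\ne0$ and
\[
U_i=\Psi_{G_i}(\Psi_{G_i}^\top\Psi_{G_i})^{-1/2},\qquad b_i=U_i^\top y.
\]
Let $W$ be the block matrix with $W_{ij}=U_i^\top U_j$ for $i\neq j$ and $W_{ii}=0$. Subscripts refer to groups. For $A\subseteq\{1,\dots,N\}$, $W_{AA}$ is the corresponding principal submatrix, and the projection $\Pi_A$ sets the blocks outside $A$ to zero. We write $\|\cdot\|$ for the Euclidean and spectral norms, $A\sd B$ for the symmetric difference, and $|X|$ for the Lebesgue measure of a set $X\subseteq\mathbb{R}$.

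When $I+W_{AA}$ is invertible, the least-squares fit on $A$ has primal variable $\bar x$, supported on $A$, with $\bar x_A=(I+W_{AA})^{-1}b_A$. Its dual variable $\bar d=b-(I+W)\bar x$ vanishes on $A$. Thus $z(A)=\bar x+\bar d$ satisfies
\begin{equation}\label{eqn:z}
z(A)=b-W\Pi_Az(A).
\end{equation}
We replace $\lambda$ by the logarithmic threshold $t$, defined by $e^t=\sqrt{2\lambda}$. One inner iteration of GPDASC is then the map
\begin{equation}\label{eqn:F}
F_t(A)=\{i:\|z_i(A)\|>e^t\}.
\end{equation}

Fix an integer $T\geq2$. Let $\Lambda_T$ be the set of all $t$ for which \eqref{eqn:model} has a global minimizer with at most $T$ nonzero groups. If $t_*\in\Lambda_T$ and $t>t_*$, then every global minimizer at $t$ has at most $T$ nonzero groups, as one sees by adding the two optimality inequalities. Hence $\Lambda_T$ is a half-line.

\begin{remark}
No model for $y$ is assumed. If $y=\Psi x^\dag+\eta$ and $x^\dag$ has $T$ nonzero groups, then $\Lambda_T$ covers all $\lambda>\|\eta\|^2/2$, because $J_\lambda(x^\dag)<\lambda(T+1)$ for such $\lambda$.
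\end{remark}

\subsection{Blockwise mutual coherence and restricted isometry}

We consider two classes of dictionaries, with a parameter $\mu>0$. Both depend only on the subspaces spanned by the groups, so they allow any correlation within a group.

\begin{assumption}\label{ass:bmc}
The BMC is at most $\mu$, that is, $\|W_{ij}\|\le\mu$ for all $i\neq j$.
\end{assumption}

\begin{assumption}\label{ass:rip}
Assumption \ref{ass:bmc} holds, and $\|W_{BB}\|\le\mu\sqrt{|B|}$ whenever $|B|\le T$.
\end{assumption}

The largest value of $\|W_{BB}\|$ over $|B|=m$ is the block restricted isometry constant \cite{EM09} of order $m$ of the orthonormalized dictionary. Assumption \ref{ass:bmc} bounds it by $\mu m$, so $z(A)$ is well defined when $\mu|A|<1$. Assumption \ref{ass:rip} is typical of random dictionaries, as the following standard estimate shows; see Appendix \ref{app:gauss}.

\begin{proposition}\label{prop:gauss}
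Let $N\ge2$ and $\Psi_{G_i}=\Phi_{G_i}M_i$, where $\Phi$ has independent standard Gaussian entries, the matrices $M_i$ are invertible, and $|G_i|\le s$. Put
\[
\mu=12\big(\sqrt s+\sqrt{6\log N}\big)/\sqrt n.
\]
If $\mu\sqrt T\le1$, then Assumption \ref{ass:rip} holds with probability at least $1-4N^{-2}$.
\end{proposition}

We need two estimates, proved in Appendix \ref{app:est}. The first bounds the effect of changing the active set, measured by
\[
\Delta(A,B)=\max_i\|z_i(A)-z_i(B)\|.
\]
It involves only the groups that change, which is why the dynamic range of the signal never enters our results.

\begin{lemma}\label{lem:stab}
Under Assumption \ref{ass:bmc}, if $\mu|A\cup B|\le\frac12$, then
\[
\Delta(A,B)\le2\mu\sum_{j\in A\sd B}\min\{\|z_j(A)\|,\|z_j(B)\|\}.
\]
\end{lemma}

Thus $m$ changes of unit size perturb any one group by $O(\mu m)$. Under Assumption \ref{ass:rip}, the average group feels only $O(\mu\sqrt m)$, even if each group may choose the worst member of a one-parameter family of changes.

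\begin{lemma}\label{lem:max}
Let Assumption \ref{ass:rip} hold, and let $V$ be a set of at most $T$ groups. For $j\in V$, let $I_j\subseteq\mathbb{R}$ be an interval and $u_j$ a block with $\|u_j\|\le1$. Let $m\ge1$, and let each point of a nonempty set $Y\subseteq\mathbb{R}$ lie in at most $m$ of the intervals. Then
\[
\sum_{i\in V}\,\sup_{t\in Y}\Big\|\sum_{j\in V:\,t\in I_j}W_{ij}u_j\Big\|\le13\,\mu|V|\sqrt m.
\]
\end{lemma}

\section{The Path of Global Minimizers}\label{sec:path}

In this section, Assumption \ref{ass:bmc} holds and $\mu T\le1/40$. Fix $t_*\in\Lambda_T$, and let $S=S_{t_*}$ be the active set of a global minimizer at $t_*$ with $|S|\le T$. For $t>t_*$, let $S_t$ denote the active set of any global minimizer at $t$. A global minimizer is the least-squares fit on its active set, and it is optimal in each group separately. By \cite[Theorem 9]{JJL17}, this gives
\begin{equation}\label{eqn:opt}
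\|z_i(S_t)\|\ge e^t\ \ (i\in S_t),\qquad\|z_i(S_t)\|\le e^t\ \ (i\notin S_t).
\end{equation}

The sets $S_t$ need not be nested. However, a group can return at a larger threshold only if enough other groups change in between. The results of this section are proved in Appendix \ref{app:path}.

\begin{lemma}\label{lem:return}
If $t_*\le t<t'$ and $S_{t'}\not\subseteq S_t$, then
\[
t'-t\le4\mu|S_t\sd S_{t'}|.
\]
In particular, $S_t\subseteq S$ for all $t>t^\circ:=t_*+10\mu T$.
\end{lemma}

Since groups can return, the total variation of the path is not bounded by $T$, and the Hardy--Littlewood inequality does not directly give what we need. The property in Lemma \ref{lem:return} is an adequate substitute for monotonicity.

\begin{lemma}\label{lem:cover}
Let $\kappa>0$. For each $t>t^\circ$, let $\mathcal{Q}_t$ be a nonempty family of subsets of $S$. Suppose that $t'-t\le\kappa|Q\sd Q'|$ whenever $t<t'$, $Q\in\mathcal{Q}_t$, $Q'\in\mathcal{Q}_{t'}$ and $Q'\not\subseteq Q$. Then for all $t>t^\circ$ outside a set of measure at most $3\kappa T$,
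\[
|Q\sd Q'|<|r-t|/\kappa
\]
for all $r>t^\circ$ with $r\ne t$, all $Q\in\mathcal{Q}_t$ and all $Q'\in\mathcal{Q}_r$.
\end{lemma}

At a point where the path varies this slowly, the global minimizer attracts the inner iteration at a geometric rate.

\begin{proposition}\label{prop:attract}
For each integer $K\ge1$ there is a set $\calE_K\supseteq[t_*,t^\circ]$ with $|\calE_K|\le150\mu T^{1+1/K}$ such that the following statements hold for all $t\in[t_*,\infty)\setminus\calE_K$.
\begin{itemize}
\item[(i)] The global minimizer at $t$ is unique, and $S_r\subseteq S_t$ for all $r>t$.
\item[(ii)] Let $|A_{-1}|\le T$ and $\|z_i(A_{-1})\|\le3e^t$ for all $i\notin A_{-1}$. Then the iterates $A_k=F_t(A_{k-1})$ satisfy $A_k=S_t$ for all $k\ge K-1$.
\end{itemize}
\end{proposition}

\section{The Number of Inner Iterations}\label{sec:alg}

\subsection{GPDASC algorithm with a shifted grid}

From now on $\rho\in[1/9,1)$, which includes the value $0.7$ used in \cite{JJL17}. In the variable $t$ the grid has spacing
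\[
g=\tfrac12\log(1/\rho)\le\log3.
\]
Algorithm \ref{alg} is \cite[Algorithm 1]{JJL17} with $K_{max}=K$, written in terms of active sets. The initial parameter $\frac12\|y\|^2$ is multiplied by $\rho^{-\xi}$. We omit the outer stopping rule, which only truncates the path.

\begin{algorithm}
\caption{GPDASC with a shifted grid}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\xi$ uniformly from $[0,1)$.
\STATE Set $t_0=\log\|y\|+\xi g$ and $A(t_0)=\emptyset$.
\FOR{$l=1,2,\dots$}
\STATE Set $t_l=t_{l-1}-g$ and $A_{-1}=A(t_{l-1})$.
\FOR{$k=0,1,\dots,K$}
\STATE Compute $A_k=F_{t_l}(A_{k-1})$.
\STATE If $A_k=A_{k-1}$, leave the inner loop.
\ENDFOR
\STATE Let $A(t_l)$ be the last set computed, and output the least-squares fit on it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A run \emph{succeeds} if, at every $t_l\in\Lambda_T$ with $l\ge1$, the test in line 7 is met and the output is the unique global minimizer of \eqref{eqn:model}. Let $\calP_K$ be the probability, over $\xi$ alone, that the run does not succeed. The points $t_l$ are uniformly distributed on disjoint intervals of length $g$. Hence, for measurable $X\subseteq\mathbb{R}$,
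\begin{equation}\label{eqn:grid}
\mathbb{P}(t_l\in X\text{ for some }l\ge1)\le|X|/g.
\end{equation}

\subsection{Convergence analysis}

The first bound follows from Proposition \ref{prop:attract} by induction along the grid; see Appendix \ref{app:bmc}.

\begin{theorem}\label{thm:bmc}
Under Assumption \ref{ass:bmc}, for every $y$ and every $K\ge1$,
\[
\calP_K\le\frac{150\,\mu T^{1+1/K}}{g}.
\]
The same bound holds if success also requires $A(t_{l-1})\subseteq A(t_l)$ for all $t_l\in\Lambda_T$ with $l\ge1$.
\end{theorem}

For the second class of dictionaries, each further iteration at least halves the excess exponent.

\begin{theorem}\label{thm:rip}
Under Assumption \ref{ass:rip}, for every $y$ and every $K\ge1$,
\[
\calP_K\le\frac{10^4\,\mu T}{g}\Big(T^{1/(2^{K+1}-2)}+K\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:rip}, and we describe its idea here. Suppose that $m$ groups change in one iteration. One would like their effects to cancel down to $\mu\sqrt m$. But the changing groups are selected by the algorithm, and at a given threshold there need be no such cancellation. We therefore follow the $k$th iterate at all thresholds at once. Outside a small set it agrees with a nested family of sets, so each group changes at step $k$ on an \emph{interval} of thresholds. Lemma \ref{lem:max} then applies. If $c_k(t)$ is the number of changes at step $k$, it yields
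\[
\int_{\{c_k\le m\}}c_{k+1}(t)\,dt\lesssim\mu T\sqrt m,
\]
where the small set is excluded from the integral. Using this square-root law $K$ times gives the exponent.

\begin{remark}
Assumption \ref{ass:rip} is deterministic. A Gaussian dictionary that satisfies it obeys Theorem \ref{thm:rip} for all $y$, including data that depend on the dictionary. By Proposition \ref{prop:gauss}, for fixed $K$ and $\rho$ the bound tends to zero once $n\gg T^{2+1/(2^K-1)}(s+\log N)$.
\end{remark}

\subsection{Computational complexity}

A successful run solves at most $K$ least-squares problems at each grid point in $\Lambda_T$, and the proofs show that these involve at most $T$ groups outside the exceptional events. With $K=\lceil\log_2T\rceil$, Theorem \ref{thm:bmc} gives $\calP_K\le300\mu T/g$. With $K=1+\lceil\log_2\log_2T\rceil$, Theorem \ref{thm:rip} gives $\calP_K=O(K\mu T/g)$. Table \ref{tab} lists the exponents for small $K$.

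\begin{table}[h]
\centering
\caption{The optimal power of $T$ in the bound for $\calP_K$.}\label{tab}
\begin{tabular}{lccccc}
\hline
$K$ & 1 & 2 & 3 & 4 & 5\\
\hline
Assumption \ref{ass:bmc} & $2$ & $3/2$ & $4/3$ & $5/4$ & $6/5$\\
Assumption \ref{ass:rip} & $3/2$ & $7/6$ & $15/14$ & $31/30$ & $63/62$\\
\hline
\end{tabular}
\end{table}

\section{Matching Examples and Discussions}\label{sec:examples}

Two families of examples show that the bounds are sharp; see Appendix \ref{app:lower}. The first consists of pairs of columns, each of which cycles on its own range of thresholds, in the spirit of \cite[Example 3.1]{JJL15}. In the second, the entries of $b$ are equally spaced and the columns are negatively correlated. Each batch of columns that enters the active set then pushes a smaller batch over the threshold.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $\mu>0$, $T\ge2$, $K\ge1$ and $\rho\in[1/9,1)$, each of the following statements holds for some invertible $\Psi\in\mathbb{R}^{T\times T}$ with unit columns, groups of size one, and some $y=\Psi x^\dag$.
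\begin{itemize}
\item[(i)] Assumption \ref{ass:bmc} holds, and
\[
\calP_K\ge c\min\{1,\mu T^{1+1/K}/g\}.
\]
\item[(ii)] Assumption \ref{ass:rip} holds, and
\[
\calP_K\ge c\min\{1,\mu T^{1+1/(2^{K+1}-2)}/g\}.
\]
\item[(iii)] Assumption \ref{ass:rip} holds, and with probability at least $c\min\{1,\mu T/g\}$ some inner loop would never meet the test in line 7.
\end{itemize}
\end{theorem}

Thus Theorem \ref{thm:bmc} is sharp up to an absolute constant, jointly in $\mu$, $T$, $K$ and $\rho$. The same is true of Theorem \ref{thm:rip}, apart from the additive term $K$. Comparing the exponents in the three theorems gives the exact number of iterations required when the coherence is a power of $T$.

\begin{corollary}\label{cor:exact}
Fix $\beta>0$, $K$ and $\rho$, and let $\mu=T^{-1-\beta}$ with $T\to\infty$. Over all data and all dictionaries satisfying Assumption \ref{ass:bmc}, $\sup\calP_K\to0$ if and only if
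\[
K>1/\beta.
\]
Over all data and all dictionaries satisfying Assumption \ref{ass:rip}, $\sup\calP_K\to0$ if and only if
\[
K>\log_2\big(1+1/(2\beta)\big).
\]
\end{corollary}

\begin{remark}
The upper bounds are informative only when $\mu T$ is small compared with $g$. Theorem \ref{thm:lower}(iii) shows that this restriction is necessary in both classes. We have not optimized the constants, and the bounds do not cover the parameter values in the experiments of \cite{JJL17}.
\end{remark}

\section{Conclusions}

We have determined how the iteration limit of GPDASC governs the probability that all inner loops stop at global minimizers, when the grid is shifted at random. The excess exponent of $T$ is $1/K$ under incoherence, and $1/(2^{K+1}-2)$ under a restricted isometry bound of Gaussian type. Both are optimal, and neither requires an assumption on the data.

Two questions remain. We do not know whether the additive term $K$ in Theorem \ref{thm:rip} is needed. Since $\calP_K$ is nonincreasing in $K$, it costs at most a factor of order $\log\log T$. Also, our examples for Assumption \ref{ass:rip} are structured matrices, and we have not shown that Gaussian matrices themselves attain the exponent.

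\appendix

\subsection{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}
\begin{IEEEproof}
For $q\le n$, the singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite[Theorem II.13]{DS01}. Put $\zeta=\mu/12$. Apply this to the columns $\Phi_B$ of each nonempty set $B$ of at most $T$ groups, with $u=\sqrt{6|B|\log N}$. Except with probability $2\sum_{m\ge1}N^{-2m}\le4N^{-2}$, all the matrices $H=\Phi_B^\top\Phi_B/n$ satisfy $\|H-I\|\le3\zeta\sqrt{|B|}$.

The block diagonal part $H_0$ of $H$ then satisfies $\|H_0-I\|\le3\zeta\le\frac14$. Up to an orthogonal change of basis in each group, $W_{BB}=H_0^{-1/2}(H-H_0)H_0^{-1/2}$. Hence $\|W_{BB}\|\le8\zeta\sqrt{|B|}$. The case $|B|=2$ gives $\|W_{ij}\|\le12\zeta$.
\end{IEEEproof}

\subsection{Proof of Lemmas \ref{lem:stab} and \ref{lem:max}}\label{app:est}
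\begin{IEEEproof}[Proof of Lemma \ref{lem:stab}]
Let $\Delta=\Delta(A,B)$, and let $a_j$ be the minimum in the statement. Subtract the identities \eqref{eqn:z} for $A$ and $B$. To any block of the difference, an index $j\in A\cap B$ contributes at most $\mu\Delta$, and an index $j\in A\sd B$ at most $\mu(a_j+\Delta)$. Hence $\Delta\le\mu|A\cup B|\Delta+\mu\sum_{j\in A\sd B}a_j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:max}]
First let $w^1,\dots,w^q$ be vectors with blocks of norm at most one, supported on sets $B_1,\dots,B_q\subseteq V$ of size at most $r$. We claim that
\begin{equation}\label{eqn:basic}
\sum_{i\in V}\max_a\|(Ww^a)_i\|\le\mu\sqrt r\Big(|V|+\sum_a|B_a|\Big).
\end{equation}
Assign each $i$ to an index $a$ at which the maximum is attained. This partitions $V$ into sets $V_a$. By the Cauchy--Schwarz inequality and Assumption \ref{ass:rip} for $V_a\cup B_a$,
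\begin{align*}
\sum_{i\in V_a}\|(Ww^a)_i\|&\le\sqrt{|V_a|}\;\mu\sqrt{|V_a|+|B_a|}\;\sqrt r\\
&\le\mu\sqrt r\,(|V_a|+|B_a|).
\end{align*}
Summing over $a$ proves \eqref{eqn:basic}.

Let $u(t)$ have block $u_j$ if $t\in I_j$, and zero otherwise. It takes finitely many values, so we may assume that $Y$ is finite. Starting from zero, visit the vectors $u(t)$, $t\in Y$, in increasing order of $t$. Change one block at a time, and in each transition perform the deletions before the insertions. This gives a sequence $\sigma_0=0,\sigma_1,\dots,\sigma_M$ that contains every $u(t)$, $t\in Y$, and whose members have at most $m$ nonzero blocks. As $I_j$ is an interval, block $j$ is inserted at most once and deleted at most once. Hence $M\le2|V|$.

Choose the integer $h\geq0$ with $2^h\le m<2^{h+1}$. By binary expansion of its index, each member of the sequence is the sum of one vector $\sigma_{a2^h}$ and, for each $0\le l<h$, at most one increment $\sigma_{(a'+1)2^l}-\sigma_{a'2^l}$. There are at most $4|V|/m$ nonzero vectors of the first kind, so \eqref{eqn:basic} bounds their contribution by $5\mu|V|\sqrt m$. The increments of level $l$ have blocks in $\{0,\pm u_j\}$. Their supports have size at most $2^l$ and total size at most $2|V|$, so they contribute at most $3\mu|V|2^{l/2}$. Finally, $5+3/(\sqrt2-1)<13$.
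\end{IEEEproof}

\subsection{Proof of Lemmas \ref{lem:return}, \ref{lem:cover} and Proposition \ref{prop:attract}}\label{app:path}

All active sets here and in Appendix \ref{app:rip} have at most $T$ elements, so Lemma \ref{lem:stab} applies to any two of them. We use repeatedly that
\begin{equation}\label{eqn:exp}
1-e^{-h}\ge\tfrac35\min\{h,1\},\qquad h\ge0.
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:return}]
Let $d=|S_t\sd S_{t'}|$. Each index in this difference is missing from one of the two sets. By \eqref{eqn:opt} and Lemma \ref{lem:stab}, for any $t_*\le t\le t'$,
\begin{equation}\label{eqn:two}
\Delta(S_t,S_{t'})\le2\mu|S_t\sd S_{t'}|\,e^{t'}.
\end{equation}
If $i\in S_{t'}\setminus S_t$, then \eqref{eqn:opt} gives $e^{t'}-e^t\le\Delta(S_t,S_{t'})$. Since $2\mu d\le4\mu T\le1/10$, we obtain
\[
t'-t\le-\log(1-2\mu d)\le4\mu d.
\]
The last assertion follows with $t=t_*$ and $d\le2T$.
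\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:cover}]
Call an interval $[t,t']$ with $t^\circ<t<t'$ \emph{steep} if $t'-t\le\kappa|Q\sd Q'|$ for some $Q\in\mathcal{Q}_t$ and $Q'\in\mathcal{Q}_{t'}$, which we call its witnesses. The conclusion holds outside the union of the steep intervals. This union differs from the union of their interiors by a countable set. It therefore suffices to show that each compact subset $X$ of the latter has measure at most $3\kappa T$.

Cover $X$ by the least possible number of steep intervals $I_1,\dots,I_q$, and fix witnesses $Q_a,Q_a'$ for $I_a$. No interval contains another, so we may order them with both endpoints increasing. Then $I_a\cap I_{a+2}=\emptyset$, since otherwise $I_{a+1}$ could be removed.

Suppose that $i$ lies in both $Q_a\sd Q_a'$ and $Q_c\sd Q_c'$, where $c\ge a+3$. Then $i$ is missing from a witness at an endpoint $t$ of $I_a$, and belongs to a witness at an endpoint $t'>t$ of $I_c$. By hypothesis, $[t,t']$ is steep. The interval $I_a\cup[t,t']\cup I_c$ contains $I_{a+1},\dots,I_{c-1}$. We can thus replace at least two intervals by one, a contradiction. So each $i\in S$ lies in at most three of the sets $Q_a\sd Q_a'$, and
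\[
|X|\le\kappa\sum_a|Q_a\sd Q_a'|\le3\kappa T.
\]
This proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:attract}]
Put $L=40T^{1/K}$. By Lemma \ref{lem:return}, we may apply Lemma \ref{lem:cover} with $\kappa=L\mu$ to the families of active sets of global minimizers. Let $\calE_K$ be the resulting exceptional set together with $[t_*,t_*+30\mu T]$. Its measure is at most $3L\mu T+30\mu T\le150\mu T^{1+1/K}$. For $t\ge t_*$ outside $\calE_K$, and for any choice of minimizers,
\begin{equation}\label{eqn:slow}
|S_r\sd S_t|<\frac{|r-t|}{L\mu},\qquad r>t^\circ,\ r\ne t.
\end{equation}
Taking $r$ close to $t$ shows that $S_t$ is unique, and hence so is the minimizer. Since $L\ge4$, Lemma \ref{lem:return} and \eqref{eqn:slow} give $S_r\subseteq S_t$ for $r>t$. This proves (i).

For (ii), fix a choice of $S_r$ for each $r$, and put $h_k=20\mu T^{1-k/K}$. Then $h_k\le\frac12$, $t-h_k>t^\circ$ and $h_{k+1}=40h_k/L$. We show by induction that
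\begin{equation}\label{eqn:sandwich}
S_{t+h_k}\subseteq A_k\subseteq S_{t-h_k},\qquad k\ge0.
\end{equation}
It suffices to show, for both signs, that
\begin{equation}\label{eqn:close}
\Delta(A_{k-1},S_{t\pm h_k})\le\tfrac35h_ke^t.
\end{equation}
Indeed, by \eqref{eqn:opt} and \eqref{eqn:close}, an index $i\in S_{t+h_k}$ has $\|z_i(A_{k-1})\|\ge e^t(e^{h_k}-\frac35h_k)>e^t$. An index $i\notin S_{t-h_k}$ has $\|z_i(A_{k-1})\|\le e^t(e^{-h_k}+\frac35h_k)\le e^t$, by \eqref{eqn:exp}.

For $k=0$, the sum in Lemma \ref{lem:stab} has at most $2T$ terms, each at most $3e^t$. This gives the bound $12\mu Te^t=\frac35h_0e^t$.

Now assume \eqref{eqn:sandwich} for some $k$. By \eqref{eqn:slow}, any two sets $S_r$ with $|r-t|\le h_k$ differ in at most $2h_k/(L\mu)$ elements. In particular, $A_k$ is obtained from $S_{t+h_k}$ by adding at most this many elements. By Lemma \ref{lem:stab}, \eqref{eqn:opt} and \eqref{eqn:two}, each of $\Delta(A_k,S_{t+h_k})$ and $\Delta(S_{t+h_k},S_{t\pm h_{k+1}})$ is at most
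\[
2\mu\cdot\frac{2h_k}{L\mu}\cdot e^{t+h_k}\le\frac{12h_k}{L}e^t.
\]
Their sum is at most $\frac35h_{k+1}e^t$, which is \eqref{eqn:close} for $k+1$.

For $k\ge K-1$ we have $h_k\le L\mu/2$. Then $S_{t\pm h_k}=S_t$ by \eqref{eqn:slow}, and \eqref{eqn:sandwich} gives $A_k=S_t$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:bmc}}\label{app:bmc}
\begin{IEEEproof}
We may assume $\mu T\le1/40$, since otherwise the bound exceeds one. The half-line $\Lambda_T$ is a countable increasing union of half-lines $[t_*,\infty)$ with $t_*\in\Lambda_T$. So it suffices to bound, for fixed $t_*$, the probability of a failure at some $t_l\ge t_*$.

By \eqref{eqn:grid}, the points $t_l$, $l\geq1$, avoid $\calE_K$ except with probability $150\mu T^{1+1/K}/g$. Suppose that they do. At $t_0$ we have $\lambda\ge\frac12\|y\|^2=J_\lambda(0)$, so zero is a global minimizer. If $t_l\ge t_*$ and $A(t_{l-1})$ is the active set of a global minimizer at $t_l+g$, then it satisfies the hypothesis of Proposition \ref{prop:attract}(ii), by \eqref{eqn:opt} and $e^g\le3$. Hence the iteration at $t_l$ has $A_{K-1}=A_K=S_{t_l}$. If the test is met earlier, the sequence is constant from then on, so the output is again $S_{t_l}$. The theorem follows by induction on $l$, with uniqueness and nestedness given by Proposition \ref{prop:attract}(i).
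\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:rip}}\label{app:rip}
\begin{IEEEproof}
As in Appendix \ref{app:bmc}, we assume $\mu T\le1/40$ and fix $t_*\in\Lambda_T$. We use the notation of Section \ref{sec:path}, fix a choice of the sets $S_r$, and put $v=z(S)$. There are five steps.

\medskip\noindent\textbf{Step 1} (admissible sets). For $t>t^\circ$, call a set $A$ \emph{$t$-admissible} if
\[
\{j\in S:\|v_j\|>4e^t\}\subseteq A\subseteq\{j\in S:\|v_j\|>e^t/2\}.
\]
For such $A$, Lemma \ref{lem:stab} gives
\begin{equation}\label{eqn:adm}
\Delta(A,S)\le8\mu Te^t\le e^t/5.
\end{equation}
Therefore $F_t(A)$ contains every $j$ with $\|v_j\|>4e^t$. Also, every $j\in F_t(A)$ satisfies
\[
\|v_j\|>(1-8\mu T)e^t\ge\max\{e^t/2,e^{t_*}\},
\]
because $-\log(1-8\mu T)\le10\mu T$. Such $j$ lies in $S$ by \eqref{eqn:opt}. So $F_t(A)$ is $t$-admissible.

For $r>t^\circ$ we have $S_r\subseteq S$. By Lemma \ref{lem:stab} and \eqref{eqn:opt}, $\Delta(S_r,S)\le2\mu Te^r\le e^r/20$. Using \eqref{eqn:opt} again and $1\le e^g\le3$, we see that $S_{t+g}$ is $t$-admissible.

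\medskip\noindent\textbf{Step 2} (nested families). For $t>t^\circ$ and $k\ge0$ define
\[
Q_{-1}(t)=\bigcup_{r\ge t}S_{r+g},\qquad Q_k(t)=\bigcup_{r\ge t}F_r(Q_{k-1}(r)).
\]
Each $Q_k(t)$ shrinks as $t$ grows. A union over $r\ge t$ of $r$-admissible sets is $t$-admissible. By Step 1 and induction, every $Q_k(t)$ is therefore $t$-admissible.

The hypothesis of Lemma \ref{lem:cover} is vacuous for a nested family. Apply the lemma with $\kappa=40\mu$ to each of $Q_{-1},\dots,Q_{K-1}$, and let $\calR$ be the set of $t>t^\circ$ outside all the exceptional sets. Then
\begin{equation}\label{eqn:R}
|(t^\circ,\infty)\setminus\calR|\le120(K+1)\mu T.
\end{equation}
Let $t\in\calR$, $r>t^\circ$, $-1\le k\le K-1$, and $\bar t=\max\{r,t\}$. The set $Q_k(r)\sd Q_k(t)$ has at most $\min\{|r-t|,1\}/(40\mu)$ elements. Each of them lies in $S\setminus Q_k(\bar t)$, so $\|z_j(Q_k(\bar t))\|\le5e^{\bar t}$ by \eqref{eqn:adm}. Lemma \ref{lem:stab} and \eqref{eqn:exp} give
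\begin{equation}\label{eqn:lip}
\begin{aligned}
\Delta(Q_k(r),Q_k(t))&\le\tfrac14e^{\bar t}\min\{|r-t|,1\}\\
&\le\tfrac12|e^r-e^t|.
\end{aligned}
\end{equation}
For $r\ge t$ this implies $F_r(Q_k(r))\subseteq F_t(Q_k(t))$. Hence
\begin{equation}\label{eqn:agree}
Q_k(t)=F_t(Q_{k-1}(t)),\qquad t\in\calR,\ 0\le k\le K.
\end{equation}

\medskip\noindent\textbf{Step 3} (linearization). Let $A$ and $B$ be $t$-admissible, with $|A\sd B|\le m$. We claim that for $i\in S$,
\begin{equation}\label{eqn:lin}
\|z_i(A)-z_i(B)\|\le\|(W(\Pi_B-\Pi_A)v)_i\|+\mu\sqrt m\,e^t.
\end{equation}
In this step all vectors and matrices are restricted to the groups in $S$, so that $\|W\|\le\mu\sqrt T\le\frac12$. By \eqref{eqn:z}, the difference $\delta=z(A)-z(B)$ satisfies
\begin{equation}\label{eqn:diff}
\delta=W(\Pi_B-\Pi_A)z(B)-W\Pi_A\delta.
\end{equation}
For $j\in A\sd B$ we have $\|v_j\|\le4e^t$, and so $\|z_j(B)\|\le5e^t$. Thus
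\[
\|\delta\|\le2\mu\sqrt T\,\|(\Pi_B-\Pi_A)z(B)\|\le10\mu\sqrt{Tm}\,e^t.
\]
The same identity for the pair $(B,S)$ gives
\[
\|z(B)-v\|\le2\mu\sqrt T\,\|\Pi_{S\setminus B}v\|\le8\mu Te^t.
\]
Now use $\|W_{ij}\|\le\mu$ and the Cauchy--Schwarz inequality in block $i$ of \eqref{eqn:diff}. Replacing $z(B)$ by $v$ causes an error of at most $\mu\sqrt m\,\|z(B)-v\|$, and the last term is at most $\mu\sqrt T\|\delta\|$. The total is at most $18\mu T\cdot\mu\sqrt m\,e^t$, which proves \eqref{eqn:lin}.

\medskip\noindent\textbf{Step 4} (the square-root law). Put $c_k(t)=|Q_k(t)\sd Q_{k-1}(t)|$. We show that for $0\le k\le K-1$ and $m\ge1$,
\begin{equation}\label{eqn:sqrt}
\int_{\{t\in\calR:\,c_k(t)\le m\}}c_{k+1}(t)\,dt\le2400\,\mu T\sqrt m.
\end{equation}
For an integer $a$, let $Y_a$ be the part of the domain of integration in $[a,a+1)$, and let
\[
V_a=\{j\in S:e^a/2<\|v_j\|\le4e^{a+1}\}.
\]
For $t\in Y_a$, any two $t$-admissible sets agree outside $V_a$. Since $\log(8e)<4$, we have $\sum_a|V_a|\le4T$. Fix $a$ with $Y_a\neq\emptyset$, and for $i\in V_a$ put
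\begin{align*}
X_i&=\{t\in Y_a:i\in Q_{k+1}(t)\sd Q_k(t)\},\\
\omega_i&=\sup_{t\in Y_a}\|z_i(Q_k(t))-z_i(Q_{k-1}(t))\|.
\end{align*}
If $t\in X_i$, then by \eqref{eqn:agree} the threshold $e^t$ lies between $\|z_i(Q_k(t))\|$ and $\|z_i(Q_{k-1}(t))\|$. It is therefore within $\omega_i$ of $\|z_i(Q_k(t))\|$. For $r,t\in X_i$, \eqref{eqn:lip} now gives
\[
|e^r-e^t|\le2\omega_i+\tfrac12|e^r-e^t|.
\]
Hence $X_i$ has diameter at most $4e^{-a}\omega_i$.

It remains to sum the $\omega_i$. As $Q_k$ and $Q_{k-1}$ are nested families, the set
\[
I_j=\{t>t^\circ:j\in Q_k(t)\sd Q_{k-1}(t)\}
\]
is an interval, and $j$ belongs to the same one of the two sets for all $t\in I_j$. Thus block $j$ of $(\Pi_{Q_{k-1}(t)}-\Pi_{Q_k(t)})v$ equals $\pm v_j$ on $I_j$, with a sign independent of $t$, and vanishes elsewhere. Each point of $Y_a$ lies in at most $m$ of the $I_j$, all with $j\in V_a$. Apply \eqref{eqn:lin}, and then Lemma \ref{lem:max} with $u_j=\pm v_j/(4e^{a+1})$. This gives
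\[
\sum_{i\in V_a}\omega_i\le(4\cdot13+1)\,e^{a+1}\mu|V_a|\sqrt m.
\]
Consequently,
\[
\int_{Y_a}c_{k+1}(t)\,dt=\sum_{i\in V_a}|X_i|\le600\,\mu|V_a|\sqrt m.
\]
Summing over $a$ proves \eqref{eqn:sqrt}.

\medskip\noindent\textbf{Step 5} (conclusion). Put $L=T^{1/(2^{K+1}-2)}$ and
\[
m_{K-j}=4^jL^{2^{j+1}-2},\qquad0\le j\le K.
\]
Then $m_K=1$, $m_0\ge T$, and $\sqrt{m_{K-j}}/m_{K-j+1}=2^{2-j}L$ for $j\ge1$. Suppose that $t\in\calR$ and $c_K(t)\ge1$. Let $k\ge0$ be the least index with $c_{k+1}(t)\ge m_{k+1}$. Then $k\le K-1$, and $c_k(t)\le m_k$ by minimality or because $c_0\le T$. By \eqref{eqn:sqrt} and Markov's inequality,
\begin{equation}\label{eqn:last}
\begin{aligned}
|\{t\in\calR:c_K(t)\ge1\}|&\le2400\,\mu T\sum_{k=0}^{K-1}\frac{\sqrt{m_k}}{m_{k+1}}\\
&\le9600\,\mu TL.
\end{aligned}
\end{equation}

Let $\calE$ be the set $\calE_{\lceil\log_2T\rceil}$ of Proposition \ref{prop:attract}, so that $|\calE|\le300\mu T$. Let $X$ be the union of $\calE$, its translate $\calE-g$, and the sets in \eqref{eqn:R} and \eqref{eqn:last}. Then $|X|\le10^4\mu T(L+K)$.

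Take $t\ge t_*$ outside $X$. By Proposition \ref{prop:attract}(i) at $t+g$, the set $S_{t+g}$ is unique and equals $Q_{-1}(t)$. By \eqref{eqn:agree}, the inner iteration started from it has $A_k=Q_k(t)$ for $k\le K$. Since $c_K(t)=0$, we have $A_K=A_{K-1}$. By Proposition \ref{prop:attract}(ii) the iteration eventually equals $S_t$, so this fixed point is $S_t$. The theorem now follows from \eqref{eqn:grid} and induction along the grid, as in Appendix \ref{app:bmc}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
We specify a symmetric $T\times T$ matrix $W$ with zero diagonal and $\|W\|<1$, and a positive vector $b$ with largest entry $1$. They are realized by $\Psi=(I+W)^{1/2}$ and $y=\Psi^{-1}b$. Here $\Lambda_T=\mathbb{R}$ and $\|y\|\ge1$. Exactly one grid point $t_l$, $l\ge1$, lies in $[-g,0)$, and it is uniformly distributed there. All earlier thresholds are at least $1$, so the inner loop at this point starts from $A_{-1}=\emptyset$. If the test fails for all $t$ in a set $X\subseteq[-g,0)$, the failure probability is thus at least $|X|/g$.

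Define
\begin{align*}
&\alpha=1,&&L=T^{1/K}&&\text{in case (i)},\\
&\alpha=\tfrac12,&&L=T^{1/(2^{K+1}-2)}&&\text{in case (ii)},
\end{align*}
and $L=1$ in case (iii). Both assumptions become stronger when $\mu$ decreases, so we may assume $\mu TL\le g/4$. It suffices to find $X$ with $|X|\ge\mu TL/2592$.

\medskip\noindent\textbf{Step 1} ($L\le432$). Form $\lfloor T/2\rfloor$ pairs of indices. Let $W_{ij}=\mu$ when $\{i,j\}$ is a pair, and let all other entries vanish. Then $\|W\|=\mu$, so both assumptions hold. On pair number $a\ge1$ set $b_i=(1+\mu)^{1-a}$, and set $b_i=1$ for an unpaired index.

On pair $a$, the entries of $z$ equal $(1+\mu)^{1-a}$ when both indices are inactive, and $(1+\mu)^{-a}$ when both are active. If $(1+\mu)^{-a}\le e^t<(1+\mu)^{1-a}$, the pair therefore enters and leaves forever. These ranges form an interval $X\subseteq[-g,0)$ with
\[
|X|=\lfloor T/2\rfloor\log(1+\mu)\ge\mu T/6\ge\mu TL/2592.
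\]
This proves (iii), and also (i) and (ii) when $L\le432$.

\medskip\noindent\textbf{Step 2} ($L>432$). Now $T>432$. Put $\ell=L/144>3$ and $w(r)=\frac\mu3r^{\alpha-1}$, and define
\[
W_{ij}=-w(|i-j|)\quad(i\ne j),\qquad b_i=1-(i-1)\ell\mu.
\]
Assumption \ref{ass:bmc} is clear. If $\alpha=\frac12$, the absolute row sums of $W_{BB}$ are at most $\frac\mu3\sum_{r=1}^{|B|}(r/2)^{-1/2}\le\mu\sqrt{|B|}$, so Assumption \ref{ass:rip} holds.

The absolute row sums of $W$ are at most $\mu T/3\le\frac12$, and $\frac12\le b_i\le1$. The series $z(A)=\sum_{q\ge0}(-W\Pi_A)^qb$ has nonnegative terms. Hence $\frac12\le z_i(A)\le2$, and $z_i(A)$ is nondecreasing in $A$. So $F_t$ preserves inclusion, and the iterates from $\emptyset$ increase. If $A=\{1,\dots,a\}$, then $z_i(A)$ decreases in $i$ for $i>a$. It follows that $A_k=\{1,\dots,a_k\}$, with $0=a_{-1}\le a_0\le a_1\le\cdots$.

Let $X$ be the set of $t$ with $e^t=1-\theta\ell\mu$ for some $\theta\in[T/4,T/2]$. Then $X\subseteq[-g,0)$ and $|X|\ge\ell\mu T/4=\mu TL/576$. Fix $t\in X$ and put $q_k=a_k-a_{k-1}$. We have $q_0=\lceil\theta\rceil\ge T/4$. The index $T$ never enters, since $z_T(A)\le b_T+\frac23\mu T<e^t$ for all $A$.

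Suppose that $q_k\ge1$, and let $i=a_k+r\le T$ with $1\le r\le q_k$. The $q_k$ newly active indices lie within distance $2q_k$ of $i$, so
\[
z_i(A_k)-z_i(A_{k-1})\ge\tfrac12q_k\,w(2q_k)\ge\tfrac19\mu q_k^\alpha.
\]
The sum $\sum_{j\le a_{k-1}}\big(w(a_k-j)-w(i-j)\big)$ has nonnegative terms and telescopes to at most $rw(1)$. Hence
\[
z_{a_k}(A_{k-1})-z_i(A_{k-1})\le r\ell\mu+2rw(1)\le2r\ell\mu.
\]
Since $z_{a_k}(A_{k-1})>e^t$, the index $i$ lies in $A_{k+1}$ whenever $r\le q_k^\alpha/(18\ell)$. As the index $T$ never enters, this range of $r$ is not cut short by the condition $i\le T$. Therefore
\[
q_{k+1}\ge\lfloor q_k^\alpha/(18\ell)\rfloor=\lfloor8q_k^\alpha/L\rfloor.
\]

Define $m_0=T$ and $m_{k+1}=m_k^\alpha/L$. By the choice of $L$, this sequence decreases to $m_K=1$. If $k<K$ and $q_k\ge m_k/4$, then $q_{k+1}\ge\lfloor2m_{k+1}\rfloor\ge m_{k+1}$. By induction $q_k\ge1$ for $0\le k\le K$, so the test in line 7 is not met for any $t\in X$.
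\end{IEEEproof}

\end{document}
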